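# Optimal axonal and dendritic arbors in a pruned topographic projection

Claude

*Autonomous unpublished manuscript*

## Abstract

I consider a topographic projection between two planar lattices of neurons in which each connection within a fixed range is kept independently with probability $p$. I ask how much wire this pruning saves if axons and dendrites, treated as curves without thickness, may be reshaped to fit the surviving connections. I prove that the fraction saved tends to zero as the convergence $C$ and divergence $D$ that remain after pruning grow, however small $p$ is. When both $D$ and $C/D$ grow, the minimal length per unit area is asymptotic to $\sqrt{n_1n_2S}$, where $n_1,n_2$ are the neuronal densities and $S$ is the area from which an output neuron may draw inputs. In this limit nearly optimal dendrites must run in bundles, and axons pass close to almost all dendrites in range, connected or not. For large $D$ with $p\le D^{-4}$ and $C\ge D^6$, the fraction saved is $D^{-2}$ up to logarithmic factors.

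## I. INTRODUCTION

The shape of a neuron is easier to measure than the list of its partners, so one would like to deduce the second from the first. Chklovskii [1] proposed to do this by wiring economy. In his topographic projection, each input neuron connects to the $D$ nearest output neurons, and each output neuron to the $C$ nearest input neurons. For planar layers with $C>D\gg1$ and input density $n_1$, he estimated that the optimal axonal and dendritic arbors have sizes $\sqrt{D/n_1}$ and $\sqrt{C/n_1}$. Their total length per unit area is then of order $\sqrt{Dn_1}$.

Real neurons often connect to only a few of the cells within their range. Suppose that a random fraction $p$ of the connections survives, and that the arbors are redesigned with full knowledge of which ones. How much wire is saved?

Two arguments suggest that the length should shrink by a factor $\sqrt p$. One is to substitute the reduced divergence into the estimate above. The other is that the shortest tree through $k$ random points of a planar region has length of order $\sqrt k$. Both suggestions are wrong, and I prove the following rule: *As long as the neurons of both layers keep many partners, random pruning saves almost no wire.* When the densities are very different, I also find the minimal length with its constant and the structure of nearly optimal arbors. For strong pruning I find the exponent of the small saving that remains.

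The calculation in [1] concerns unpruned diagrams. It assumes a mesh geometry and omits numerical factors. Later work gave scaling estimates for highly interconnected networks in three dimensions [2], and treated the excess of potential over actual synapses as a resource for plasticity [3]. The closest mathematical result is that of Mosconi and Tilli [4] on the least average distance to one long connected set. That problem describes a dendrite which must serve every input. Here each dendrite serves a sparse sample, and axons and dendrites adapt to the sample together. To my knowledge this problem has not been solved before.

In Section II I treat layers of very different densities, and in Section III layers of any densities. Section IV compares the results with anatomy. All proofs are in Methods.

## II. PRUNED PROJECTION BETWEEN LAYERS OF VERY DIFFERENT DENSITIES

Input and output neurons occupy two square lattices with densities $n_1\ge n_2$. The opposite case follows by exchanging axons and dendrites. As in [1], I neglect the distance between the layers.

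The *field* of an output neuron is the disc of radius $R$ around it, of area $S=\pi R^2$. An input–output pair is *eligible* if the input lies in the field of the output. Each eligible pair is connected independently with probability $p$. Up to lattice rounding, the mean convergence and divergence are
$$C=pn_1S,\qquad D=pn_2S,$$
and I take these as their definitions. The case $p=1$ is the wiring diagram of [1].

An *arbor* is a compact connected set of finite length containing the cell body. An *arrangement* gives an axonal arbor to each input and a dendritic arbor to each output, so that the arbors of each connected pair meet. Other pairs may meet too. Each arbor is charged its full length, even where it runs along another.

For the neurons in a square patch of side $W$, take the infimum of the total length over all arrangements. Let $L(p)$ be the upper limit, as $W\to\infty$, of its expectation divided by $W^2$. Define
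$$L_0=\sqrt{n_1n_2S},\qquad b=\sqrt{n_2S/n_1}.$$
Neither depends on $p$. Below, $c>0$ and the constants in $O(\cdot)$ are absolute unless marked otherwise.

**Theorem 1.** *Let $D$ and $C/D$ exceed a suitable absolute constant. Then*
$$1-O\!\left(\frac{\ln^2D}{D^2}+\sqrt{\frac pD}+\sqrt{\frac DC}\right)\le\frac{L(p)}{L_0}\le1+O\!\left(\sqrt{\frac DC}\right).\tag{1}$$
*If also $p\le D^{-4}$ and $C\ge D^6$, then*
$$\frac{c}{D^2\ln D}\le1-\frac{L(p)}{L(1)}\le O\!\left(\frac{\ln^2D}{D^2}\right).\tag{2}$$

The length $L_0$ is achieved by a shared system of parallel tracks spaced $2b$ apart. Each axon runs to the nearest track, and each dendrite follows all the tracks in its field.

Here is an intuitive reason why pruning helps so little. Along a length $b$ of track, a dendrite still has about $D$ partners, so it cannot abandon the track. The axons can stop short of the track by $\beta b$, which saves a fraction of order $\beta$. The dendrites must then zigzag between the tips, which costs a fraction of about $(\beta D)^2$. The two balance at $\beta\approx D^{-2}$. The main work in Methods is to show that no other arrangement does much better.

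The next result shows that the main features of this construction are forced.

**Theorem 2.** *Let $D$, $C/D$ and $W/R$ tend to infinity. Consider arrangements whose expected length is $(1+o(1))L_0W^2$. For any fixed $\eta>0$ the following hold in expectation.*

*(a) The mean axon length is $(1+o(1))\,b/2$, and the mean dendrite length is $(1+o(1))\,S/(2b)$.*

*(b) Dendrites form bundles. Tile the patch with squares of side $b$, and consider triples made of a square and two outputs whose fields contain it. For all but a vanishing fraction of triples, every point of either dendrite in the square lies within $\eta b$ of the other dendrite.*

*(c) For all but a vanishing fraction of eligible pairs, the axon comes within $\eta b$ of the dendrite.*

Part (c) applies even when $p\to0$, so that almost none of these pairs are connected.

It is natural to give all neurons of a layer the same arbor. This doubles the length.

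**Theorem 3.** *Let $p=1$. Require all axonal arbors to be translates of one arbor and all dendritic arbors translates of another, with the cell body in the same relative position. As $D$ and $C/D$ tend to infinity, the least length per unit area is $(2+o(1))L_0$.*

## III. PRUNED PROJECTION BETWEEN LAYERS OF ANY DENSITIES

When $C/D$ is bounded, axons and dendrites have comparable sizes, and I do not know the minimal length. The rule holds nevertheless.

**Theorem 4.** *For every $\varepsilon>0$ there is $D_*$ such that, for all $n_1\ge n_2$, $R$ and $p$ with $D\ge D_*$,*
$$(1-\varepsilon)L(1)\le L(p)\le L(1).$$

The idea is that arbors of bounded length have only finitely many shapes at any given resolution. If a common axonal shape missed a common dendritic shape within range, the diagram would contain a large block of eligible pairs with no connection. A random diagram has no such block. Copies of the common shapes can therefore wire the unpruned projection.

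Some condition on $D$ is necessary. Any $k\ge1$ points of a field can be joined to its center by a tree of length $O(R\sqrt k)$ [5]. For $n_1S\ge1$, dendrites alone thus give $L(p)=O(\sqrt D\,L_0)$, a large saving when $D\ll1$.

## IV. DISCUSSION

### A. Comparison of the theory with anatomical data

In the limit of Theorem 2, the ratio of field radius to mean axon length is proportional to $\sqrt{C/D}$. In this sense the size rule of [1] survives pruning. The absolute sizes, however, are
$$\frac b2=\frac12\sqrt{\frac{D}{pn_1}},\qquad R=\sqrt{\frac{C}{\pi pn_1}}.$$
They measure $D/p$ and $C/p$, the numbers of eligible partners. Without an independent estimate of $p$, they give only upper bounds on divergence and convergence.

Theorem 2(b) predicts fasciculation among heavily overlapping dendrites that draw on a common, much denser input layer. Such fasciculation occurs in the rabbit retina, among starburst amacrine cells [6] and among overlapping direction-selective ganglion cells [7].

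Theorem 2(c) resembles the observation that cortical axons touch neighboring dendrites without regard to whether the cells are connected [8]. In the model, such indiscriminate proximity follows from economy alone, even when the wiring diagram is fixed in advance. These comparisons are only qualitative. In particular, the cortex is not a planar system.

### B. Other factors affecting arbor sizes

I have assumed equal cross-sections and ignored crowding, which must limit the size of a bundle. Independence of the pruning is also important, since deleting all the longest connections amounts to reducing $R$.

The restrictions under which Eq. (2) holds serve to make lattice and field-boundary effects smaller than the saving. The exact logarithmic factor in Eq. (2) remains open, as does the rate of convergence in Theorem 4.

## V. METHODS

I use four standard facts.

**(F1)** An arbor of length $\ell$ has diameter at most $\ell$. Any finite subset of it lies on a polygonal tree of length at most $\ell$. The $s$-neighborhood of such a tree has area at most $2\ell s+\pi s^2$, as one sees by adding one segment at a time.

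**(F2)** If $\xi(z)$ is a nearest point to $z$ in a closed set, then $(\xi(z)-\xi(z'))\cdot(z-z')\ge0$. For $0\le\tau<1$, the map $z\mapsto z+\tau(\xi(z)-z)$ therefore multiplies distances by at least $1-\tau$. It sends area to a measure of density at most $(1-\tau)^{-2}$.

**(F3)** A set of size $N$ has at most $(eN/l)^l$ subsets of size at most $l$, for $0<l\le N$.

**(F4)** The nonempty compact connected subsets of a closed disc form a compact space in the Hausdorff metric (Blaschke). Length is lower semicontinuous on this space (Gołąb). See [9, Chapter 3].

Write $\ell_a$ for the total axonal length divided by $n_1W^2$, and $\ell_d$ for the total dendritic length divided by $n_2W^2$. Let $h=n_1^{-1/2}$ be the input spacing. In units where $b=1$,
$$L_0=n_1=n_2S=D/p,\qquad h=\sqrt{p/D},\qquad R=\sqrt{C/(\pi D)},$$
and the length per unit area is $L_0(\ell_a+\ell_d/S)$.

### A. Explicit arrangements

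Set $b=1$. Draw tracks parallel to the input rows, with spacing 2 and a uniformly random offset. Each axon runs vertically to the nearest track, with mean length $1/2$. Each dendrite consists of the chords cut from the tracks by the concentric disc of radius $R+1$. These are joined by a vertical segment of half-length $R+2$ centered on the cell body. The mean dendrite length is $S/2+O(R)$, which proves the upper bound in Eq. (1).

Now assume $p\le D^{-4}$, so that $h\le D^{-5/2}$. Stop each axon at distance $\beta=c/(D^2\ln D)$ from its track, omitting it if the cell body is already that close. The mean axon length becomes $(1-\beta)^2/2$.

Replace each chord by a polygonal path with the same ends, visiting the tips of that dendrite's partners on this track in order of abscissa. A step of horizontal extent $u$ has excess length at most $e(u)=\min(2\beta,2\beta^2/u)$. The first and last steps of all the paths of one dendrite contribute $O(R)$.

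Consider the step from a given tip to the next. Its excess is at most $2\beta^2D$ plus the sum of $e(u)$ over later tips within horizontal distance $1/D$. Each column has at most $3/h$ inputs assigned to the track, and each is a partner with probability at most $p=Dh^2$. The expected excess is therefore at most
$$2\beta^2D+3Dh\Big(2\beta+\sum_{1\le i\le1/(Dh)}e(ih)\Big)=O(Dh\beta+D\beta^2\ln D).$$
A dendrite has $O(DS)$ partners on average. For small $c$ and large $D$ this gives
$$\frac{L(p)}{L_0}\le1-\beta+O\!\left(D^2h\beta+D^2\beta^2\ln D+\frac1R\right)\le1-\frac\beta2+O\!\left(\frac1R\right).\tag{3}$$

### B. A single dendrite

By (F1), a short dendrite leaves most of its field far from it. I need a stronger version of this statement, in which narrow gaps in the dendrite are filled in at no cost. The proof combines Sz.-Nagy's concavity argument for parallel sets [10] with a decomposition of a union of discs into sectors and triangles, as in [11].

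**Lemma 1.** *Given an arbor of length $\ell$ and $h>0$, there are a finite subset $K$, within $h$ of every point of the arbor, and $T\in[1/8,1/4]$ with the following property. Put*
$$d=\operatorname{dist}(\cdot,K),\qquad g=\min(d,1),\qquad\Omega=\{d\ge T\}.$$
*Let $f=g$ on $\Omega$, and $f=(T-\operatorname{dist}(\cdot,\Omega))_+$ elsewhere. Then $0\le f\le g$, and*
$$\int_{\mathbb R^2}\big[(1-g)+2(g-f)\big]\le\ell+2.\tag{4}$$

*Proof.* The inequality $f\le g$ holds because $d$ is 1-Lipschitz. Choose $K$ to be $\rho$-dense in the arbor, where $\rho\le\min(h,1/16)$ and $2\ell\rho+\pi\rho^2\le1/16$. Let $V(s)$ be the area of $\{d\le s\}$, and put
$$\psi(s)=2\ell s+\pi s^2-V(s).$$
By (F1), $\psi\ge0$. The perimeter $V'(s)$ is continuous and piecewise smooth for $s>0$.

For $s>\rho$ the set $\{d\le s\}$ is connected. Except at finitely many radii, its boundary consists of circular arcs, of total angle $\Theta$, meeting in pairs at corners. At a corner, let $2\alpha$ be the angle subtended by the two centers. The Euler characteristic is at most 1, so $\Theta\le2\pi+2\sum\alpha$. As $s$ grows, each arc loses angle at each of its corners at the rate $(\tan\alpha)/s$. Since $V'=s\Theta$, we get $V''=\Theta-2\sum\tan\alpha$, and hence
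$$\psi''\ge2\sum(\tan\alpha-\alpha)\ge\sum(\alpha-\sin\alpha\cos\alpha)\ge0.\tag{5}$$
Thus $\psi$ is convex on $[\rho,\infty)$, and $\psi\le1/16$ on $[0,\rho]$. It follows that $\psi'(1/8)\ge-1$.

Put $q=\max(\psi'(1/4),0)$. Choose a nonexceptional $T\in[1/8,1/4]$ with $\psi''(T)\le8(q+1)$. Convexity gives
$$\psi'(T)\le q,\qquad\int_T^1\psi\ge\frac{9q}{32},\qquad\int_0^T\psi\le T\psi(T)+\frac1{64}.\tag{6}$$

Take $v\in\partial\Omega$, and let $\xi$ lie in the convex hull of the points of $K$ nearest to $v$. Every $w\in\Omega$ satisfies $2(\xi-v)\cdot(w-v)\le|w-v|^2$, since this holds for each nearest point. So for $y=v+\tau(\xi-v)$ with $0<\tau<1$,
$$|w-y|^2-|v-y|^2\ge(1-\tau)|w-v|^2.$$
Thus $v$ is the unique point of $\Omega$ nearest to $y$.

Fix $0<s<T$ and put $u=T-s$. The points $y$ with $\tau\le u/T$ fill an annular sector for each arc and an isosceles triangle with legs $u$ for each corner. These pieces are disjoint and lie outside $\Omega$, and $f\ge s$ on them. By Eq. (5), their total area is
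$$\Theta\Big(Tu-\frac{u^2}2\Big)+u^2\sum\sin\alpha\cos\alpha\ \ge\ uV'(T)-\pi u^2-u^2\psi''(T).$$
Subtracting from $V(T)$ gives
$$|\{f<s\}|-V(s)\le\psi(s)-\psi(T)+u\psi'(T)+u^2\psi''(T).$$
The integral of the left side over $0<s<T$ is $\int(g-f)$. Also $\int(1-g)=\ell+\pi/3-\int_0^1\psi$. The left side of Eq. (4) is therefore at most
$$\ell+\frac\pi3+\int_0^T\psi-2T\psi(T)+T^2\psi'(T)+\frac23T^3\psi''(T)-\int_T^1\psi.$$
By Eq. (6), this is at most
$$\ell+\frac\pi3+\frac1{64}+\frac q{16}+\frac{q+1}{12}-\frac{9q}{32}<\ell+2.\qquad\square$$

### C. A single square

In this subsection and the next, the unit of length is $\lambda b$, where $0.9\le\lambda\le1.1$. Write $n=n_1=\lambda^2D/p$.

Each input owns a *pixel*, the lattice square of side $h$ centered on it. On the pixel of an input with axon length $\ell$, put $r=\min(1,\ell+2h)$. On pixels of inputs outside the patch, put $r=1$. Lemma 1 gives $K_j,d_j,g_j,f_j$ for each output $j$. By (F1),
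$$g_j(y)\le r(y)\quad\text{if the pixel containing }y\text{ is connected to }j.\tag{7}$$

Let $Q$ be a unit square in the patch, at distance at least $2R$ from its boundary. Let $Q_i$ be the concentric square of side $2i+1$. Consider the $J$ outputs whose fields contain $Q_3$, and write $\langle\cdot\rangle$ for the average over them. For large $D$ and $C/D$,
$$n/2\le J\le2n,\qquad pJ\ge D/2.$$

The next lemma extends Eq. (7), on average, to unconnected pairs. Its error is small in proportion to the mismatch
$$\Delta=\Big\langle\int_{Q_2}|r-g_j|\Big\rangle.$$

**Lemma 2.** *Fix $0<\kappa<1/4$, and let $D$ and $C/D$ be large enough in terms of $\kappa$. With probability $1-O(D^{-2})$, every arrangement satisfies*
$$\Big\langle\int_Q(f_j-r)_+\Big\rangle\le O(\kappa)\Delta+O_\kappa\!\left(\frac{\ln^2D}{D^2}+h^2\right).\tag{8}$$

*Proof.* Let $m(z)$ be the $\lceil\kappa J\rceil$-th largest of the numbers $g_j(z)$. At least $\kappa J$ of them are $\ge m(z)$, and fewer than $\kappa J$ exceed it. Put $\delta=1/32$ and
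$$\mu=\max(m,\delta),\qquad\hat m(y)=\max\Big(0,\ \sup_{z:\,m(z)\ge\delta}\big(m(z)-|y-z|\big)\Big).$$
These functions are 1-Lipschitz. I bound $(f_j-\hat m)_+$ in Steps 1 and 2, and $(\hat m-r)_+$ in Step 3.

*Step 1: dendrites that are unusually far away.* Put $t=\Lambda\ln D/D+10h$, where $\Lambda$ is large in terms of $\kappa$. I first show that, with probability $1-O(D^{-2})$, the following holds.

> **(E)** Let $\sigma\subset Q_2$ be any segment with length between $\delta/9$ and 1. Let $U$ be any set of the $J$ outputs with $D^{-2}J\le|U|\le\kappa J$. Then the pixels connected to $U$ cover an area at least $ct|U|/(\kappa J)$ of the $t$-neighborhood of $\sigma$.

Round the endpoints of $\sigma$ to a grid of spacing $D^{-3}$, leaving $O(D^{12})$ possibilities. Let $Y$ be the set of pixels meeting the $t/2$-neighborhood of the rounded segment. These pixels lie in the $t$-neighborhood of $\sigma$, and $ctn\le|Y|\le n$. In particular, $p|Y|\ge c\Lambda\ln D$.

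For $|U|=k$, put $l=k|Y|/(2\kappa J)$, so that $l\le\min(|Y|/2,k/\kappa)$. By (F3), the probability that some such $U$ has at most $l$ partners in $Y$ is at most
$$(eD^2)^{k+k/\kappa}e^{-pk|Y|/2}\le D^{-16k}.$$
Summing over $k$ and the rounded segments proves (E).

Now take $z\in Q_1$ with $\mu(z)<1$, and an output $i$ with $g_i(z)\le m(z)$. At least $J/2$ outputs qualify. Define a segment as follows.

- If $d_i(z)\ge\delta/3$, take the middle third of the segment from $z$ to its nearest point in $K_i$.
- Otherwise, take a horizontal segment of length $\delta/4$ extending to the right from $z$.

Let $\Gamma_{i,z}$ be its $t$-neighborhood, which lies in $Q_2$. Pythagoras' theorem in the first case, and the triangle inequality in the second, give
$$g_i(y)+|y-z|\le\mu(z)+O(t^2)\qquad(y\in\Gamma_{i,z}).\tag{9}$$

For $\theta>\mu(z)$, the set $U_\theta=\{j:g_j(z)>\theta\}$ has fewer than $\kappa J$ members. On a pixel connected to $U_\theta$, Eq. (7) gives $r(y)>\theta-|y-z|$. Within $\Gamma_{i,z}$, Eq. (9) then gives $r-g_i>\theta-\mu(z)-O(t^2)$. Apply (E) to $U_\theta$ when $|U_\theta|\ge D^{-2}J$, and integrate over $\mu(z)<\theta<1$:
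$$\big\langle(g_j(z)-\mu(z))_+\big\rangle\le D^{-2}+O(t^2)+\frac{O(\kappa)}t\int_{\Gamma_{i,z}}(r-g_i)_+.\tag{10}$$

For fixed $i$, the sets $\Gamma_{i,z}$ do not overlap too much. In each of the two cases, parametrize the segment as $z_\tau$, with speed at most 1, over an interval of length $1/3$. Then
$$1_{\Gamma_{i,z}}(y)\le t^{-1}\int1_{\{|y-z_\tau|\le2t\}}\,d\tau.$$
The map $z\mapsto z_\tau$ is either a translation or a map of the form (F2) with $\tau\le2/3$. So for each $y$, the points $z$ with $y\in\Gamma_{i,z}$ have area $O(t)$.

Average Eq. (10) over the qualifying $i$ and integrate over $z$. Its left side vanishes where $\mu=1$, so
$$\Big\langle\int_{Q_1}(g_j-\mu)_+\Big\rangle\le O(\kappa)\Delta+O(D^{-2}+t^2).\tag{11}$$

*Step 2: points close to a dendrite.* Wherever $f_j\ge2\delta$,
$$(f_j-\hat m)_+\le2(g_j-\mu)_+.$$
Indeed, if $m\ge\delta$ then $\hat m\ge\mu$. If $m<\delta$, then $\mu=\delta$ and $f_j\le2(f_j-\delta)$.

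If $y\in Q$ and $0<f_j(y)<2\delta$, move $y$ halfway to its nearest point in the set $\Omega$ of Lemma 1. The new point $y'$ lies in $Q_1$, and
$$f_j(y')=f_j(y)+|y-y'|\ge T/2\ge2\delta.$$
Since $\hat m$ is 1-Lipschitz, $f_j-\hat m$ has not decreased. By (F2), the move increases the density of area by a factor of at most 4. Hence
$$\int_Q(f_j-\hat m)_+\le10\int_{Q_1}(g_j-\mu)_+.\tag{12}$$

*Step 3: axons that are unusually short.* This is a sample compression argument in the manner of Littlestone and Warmuth [12]. Fix $\eta\ge D^{-2}$.

For each $j$, I construct $F_j\subset K_j\cap Q_2$ such that
$$z\in Q_1,\quad m(z)\ge\delta,\quad d_j(z)<m(z)-\eta\quad\Longrightarrow\quad\operatorname{dist}(z,F_j)\le m(z)-\eta/2.\tag{13}$$
Start with $F_j$ empty. While some $z$ violates Eq. (13), add its nearest point $\xi\in K_j$. This lowers the 1-Lipschitz function $\min(m,\operatorname{dist}(\cdot,F_j))$ by at least $\eta/4$ throughout the ellipse
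$$|y-z|+|y-\xi|\le m(z)-3\eta/4.$$
The ellipse lies in $Q_2$. Its major axis is at least $\delta/4$, because $\eta<m(z)$, and exceeds the distance between the foci by at least $\eta/4$. Its area is therefore at least $c\sqrt\eta$.

The function being lowered starts at $m$ and never falls below $\min(m,g_j)$. Thus
$$|F_j|\le O(\eta^{-3/2})\int_{Q_2}(m-g_j)_+.$$
The definition of $m$ gives $\kappa(m-r)_+\le\langle(g_j-r)_+\rangle$. Since $(m-g_j)_+\le(m-r)_++|r-g_j|$, it follows that
$$\sum_j|F_j|\le O(n\eta^{-3/2}\Delta/\kappa).\tag{14}$$

Let $X$ be the set of pixels containing a point $y\in Q$ with $\hat m(y)-r(y)>\eta$. For each such pixel, choose such a $y$ and a point $z\in Q_1$ with
$$m(z)\ge\delta,\qquad r(y)+|y-z|<m(z)-\eta.$$
Attach to the pixel the disc with center $z$ and radius $m(z)-\eta/4$.

If the pixel is connected to $j$, Eqs. (7) and (13) place a point of $F_j$ inside this disc with margin $\eta/4$. On the other hand, for at least $\kappa J$ outputs $j$, all of $F_j$ lies outside it with margin $\eta/4$. Both statements survive rounding all centers, radii and points to multiples of $D^{-3}$.

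Call a *code* a set of $k$ pixels meeting $Q$, each with a rounded disc, together with a set of pairs (output, rounded point of $Q_2$). A code determines the set $H$ of pixel–output pairs for which the pixel's disc contains none of the output's points. The code just constructed has $k=|X|$ and $|H|\ge\kappa Jk$, and $H$ contains no connection.

Count all codes with $k\ge nD^{-2}$ pixels and at most $l=\kappa kD/(40\ln D)$ output–point pairs. There are $O(nD^9)$ possible pixel–disc pairs and $O(nD^6)$ possible output–point pairs. By (F3), there are at most $D^{12k+9l}$ such codes.

For a fixed code with $|H|\ge\kappa Jk$, the probability that $H$ contains no connection is at most $e^{-\kappa Dk/2}$. Moreover,
$$\sum_kD^{12k+9l}e^{-\kappa Dk/2}\le D^{-2}.$$
Outside an event of this probability, every code constructed above has either $|X|<nD^{-2}$ or $\sum_j|F_j|>l$. The event does not depend on the arrangement or on $\eta$. By Eq. (14),
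$$\big|\{y\in Q:\hat m-r>\eta\}\big|\le\frac{|X|}n\le D^{-2}+O\!\left(\frac{\ln D}{\kappa^2D}\right)\eta^{-3/2}\Delta.$$
Integrate this over $\eta_0<\eta<1$, where $\eta_0=\kappa^{-6}(\ln D/D)^2$. Smaller values of $\eta$ contribute at most $\eta_0$. The result is
$$\int_Q(\hat m-r)_+\le\eta_0+D^{-2}+O(\kappa)\Delta.\tag{15}$$
Equations (11), (12) and (15) give Eq. (8). $\square$

### D. Minimal wirelength

For functions $\phi_j$ indexed by the outputs in the patch, write
$$\overline\phi=\frac1{n_2SW^2}\sum_j\int_{\text{field of }j\,\cap\,\text{patch}}\phi_j.$$
Put
$$\epsilon=\frac{\ln^2D}{D^2}+h+\frac1R+\frac RW.$$

Tile the patch by unit squares. Multiply Eq. (8) by $J$ and sum over the squares to which it applies. Each output–point pair appears on the right at most 25 times. The pairs omitted on the left lie near a field boundary, near the patch boundary, or in a square where Lemma 2 fails. Their expected weight is $O(\epsilon)$. Fixing $\kappa$ small enough gives
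$$\mathbb E\,\overline{(f-r)_+}\le\tfrac14\,\mathbb E\,\overline{|r-g|}+O(\epsilon).\tag{16}$$

Since $(g-r)_+\le(f-r)_++(g-f)$, we have pointwise
$$r+\big[(1-g)+2(g-f)\big]\ge1+|r-g|-2(f-r)_+.$$
Each point lies in at most $(1+O(h))n_2S$ fields, so $\overline r\le\ell_a+O(\epsilon)$. By Lemma 1, the average of the bracket is at most $\ell_d/S+O(\epsilon)$. Together with Eq. (16), these give
$$\mathbb E\Big(\ell_a+\frac{\ell_d}S\Big)\ge1+\tfrac12\,\mathbb E\,\overline{|r-g|}-O(\epsilon).\tag{17}$$
This remains true if each axon is counted only up to length 1, because $r$ is truncated.

Taking $\lambda=1$ and $W\to\infty$ proves the lower bound in Eq. (1). If $p\le D^{-4}$ and $C\ge D^6$, apply Eq. (1) to the unpruned projection, whose divergence is $D/p\ge D^5$. This gives $L(1)=L_0(1+O(D^{-5/2}))$. Equation (3) now gives the lower bound in Eq. (2), and Eq. (1) gives the upper bound. Theorem 1 is proved.

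### E. Structure of nearly optimal arrangements

Under the assumptions of Theorem 2, let $(x,y)$ be a limit point of $(\mathbb E\ell_a/b,\ b\,\mathbb E\ell_d/S)$. Then $x+y=1$. Equation (17), applied in the unit $\lambda b$, gives $x/\lambda+\lambda y\ge1$ for all $\lambda$ near 1. Differentiating at $\lambda=1$ yields $x=y=1/2$. This proves (a).

Now set $b=1$ and assume $\eta<1$. Equation (17) gives $\mathbb E\,\overline{|r-g|}\to0$. Its truncated version shows that a vanishing fraction of axons are longer than $3/2$.

Choose a random square $Q$ and two random outputs $i,j$ whose fields contain $Q_3$. The squares and outputs excluded in Section V.C form a vanishing fraction. By the triangle inequality, $\mathbb E\int_{Q_2}|g_i-g_j|\to0$. Since $g_i-g_j$ is 2-Lipschitz,
$$\sup_{Q_{3/2}}|g_i-g_j|\to0\quad\text{in probability}.\tag{18}$$
On dendrite $i$ we have $g_i\le h\to0$, so Eq. (18) proves (b). The statement is not vacuous: $\mathbb E\,\overline g\le1/2+o(1)$, so dendrites visit a positive fraction of the squares in their fields.

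For (c), choose $Q$ and $j$ at random. Let $U$ consist of the outputs $i$ for which the supremum in Eq. (18) is at most $\eta/2$. With probability tending to 1, $|U|\ge J/2$.

The probability that some set of at least $J/2$ outputs has no connection with some set of at least $n/\sqrt D$ inputs in $Q$ is at most
$$2^{O(n)}e^{-n\sqrt D/4}\to0.$$
So almost every input in $Q$ has a partner $i\in U$ and an axon no longer than $3/2$. That axon meets dendrite $i$ at a point of $Q_{3/2}$, where $g_j\le h+\eta/2<\eta$. This proves (c).

### F. Identical arbors

Let $A$ and $B$ be the axonal and dendritic arbors placed at the origin, with lengths $\ell_a$ and $\ell_d$. Fix an output whose field lies in the patch. The difference set $B-A$ contains the relative position of every input in this field. Its $h$-neighborhood therefore contains a disc of radius $R-h$. Only finitely many contact points are involved, so by (F1) I may take $A$ and $B$ to be polygonal trees.

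Let $N$ be the $h$-neighborhood of $B$. Count the components of $N$ on each line of a given direction, and integrate over these lines. The result is $2h$ for a single point, and increases by at most $l$ when a segment of length $l$ is attached. It is thus at most $\ell_d+2h$.

Sliding $N$ along a segment of length $l$ consequently adds an area of at most $l(\ell_d+2h)$. Sliding it along all of $-A$ gives
$$\pi(R-h)^2\le2h\ell_d+\pi h^2+\ell_a(\ell_d+2h)\le(\ell_a+2h)(\ell_d+2h).$$
Since $h/b\to0$, the inequality of arithmetic and geometric means yields $n_1\ell_a+n_2\ell_d\ge(2-o(1))L_0$.

Vertical axons of length $b$, with dendritic combs of horizontal teeth spaced $b$ apart, attain this bound. Theorem 3 follows.

### G. Layers of any densities

The inequality $L(p)\le L(1)$ is immediate. Suppose the other inequality of Theorem 4 fails along a sequence with $D\to\infty$. By Theorem 1, $C/D$ stays bounded. Set $R=1$ and pass to a subsequence with
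$$n_2/n_1\to\nu>0,\qquad L(p)/n_1\to a,\qquad L(1)/n_1\to a_1,$$
so that $a\le(1-\varepsilon)a_1$.

Here $a_1$ is finite. Horizontal axons and vertical dendrites of length 2, centered on the cell bodies, join all eligible pairs. I call these arbors *crosses*.

Also $a_1>0$. Pair each output with the input nearest to its translate by $(3/4,0)$. Each input is used $O(1)$ times, and the two arbors of each pair have total length at least $1/2$.

Fix a large integer $M$ and a small $\omega$ with $1/\omega$ an integer. By subdividing a large patch, we find a box of side $M$ whose own expected minimal length is at most $M^2(a+o(1))n_1$.

Call a *hole* a set of at least $D^{-1/3}n_1$ inputs and at least $D^{-1/3}n_2$ outputs in this box, with all pairs eligible and none connected. The probability of a hole is at most
$$2^{O(M^2n_1)}\exp(-n_1D^{1/3}/\pi)\to0.$$
By Markov's inequality, some diagram without holes has an arrangement of length at most $M^2(a+o(1))n_1$. Translate the box to $[0,M]^2$ and divide it into cells of side $\omega$.

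For each cell, form the empirical distribution of its axonal arbors and that of its dendritic arbors. Their mean lengths are bounded along the sequence, so by (F1) and (F4) the distributions are tight. Pass to weak limits. By lower semicontinuity, each limit has mean length at most the lower limit of the means.

For each cell $Z$, choose $A_Z$ and $B_Z$ in the supports of its two limit distributions, each with length at most the corresponding mean. Both meet the closed cell, and
$$\omega^2\sum_Z\big(\operatorname{length}A_Z+\nu\operatorname{length}B_Z\big)\le M^2a.\tag{19}$$

Suppose all points of $Z$ are within distance 1 of all points of $Z'$. Then $A_Z$ meets $B_{Z'}$. Otherwise they would have open Hausdorff neighborhoods such that no member of the first meets any member of the second. These neighborhoods eventually contain fixed positive fractions of the axons of $Z$ and the dendrites of $Z'$. Those neurons would form a hole.

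Dilate the box and the chosen sets by $\gamma=1/(1-3\omega)$, and tile the plane with copies. Give each neuron the dilated set of its cell, joined to its cell body by a segment of length $O(\omega)$.

An eligible pair within one box comes from two original cells whose points are all within $1-3\omega+2\sqrt2\,\omega<1$ of each other. Its arbors therefore meet. To serve eligible pairs in different boxes, add crosses to all neurons within distance 1 of a box boundary.

This arrangement wires the unpruned projection. By Eq. (19),
$$a_1\le\gamma a+O(\omega)+O(1/M).$$
Letting $\omega\to0$ and $M\to\infty$ gives $a_1\le a$, a contradiction. Theorem 4 is proved.
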